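\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,algorithm,algpseudocode,cite}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\arabic{section}.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\B}{\mathscr{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Strong duality for mean-field stochastic LQR from one batch of second moments, with unknown drift and diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
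\maketitle

\begin{abstract}
The primal-dual method of Jiang et al.\ for the mean-field stochastic LQR (MF-SLQR) problem rests on strong duality for one given model, and its data-driven form needs the diffusion coefficients. This article proves strong duality for the set of all models that reproduce one batch of exact second moments. The drift, the diffusion and the finite number of noise channels are unknown. We assume a positive semidefinite weight, a positive definite initial moment, and positive definiteness of either the weight or the Gram matrix of the data. First, the best worst-case cost of a static gain is shown to be the value of an explicit semidefinite program. Next, this value is shown to equal the supremum of the optimal costs of the individual models. If the Gram matrix is positive definite, one gain stabilizes all the models as soon as each is stabilizable. The results extend to any number of batches when the unknown noise is uncorrelated across state coordinates. In contrast, with two batches and noise correlated within pairs of coordinates, the duality gap can be infinite and both values are NP-hard to compute. Finally, we give a model-free algorithm that needs no initial stabilizer, together with closed-form examples.
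\end{abstract}

\begin{IEEEkeywords}
Stochastic linear quadratic problem; mean-field system; strong duality; data informativity; primal-dual method.
\end{IEEEkeywords}

\section{Introduction}
In the MF-SLQR problem, both the dynamics and the cost involve the expectations of the state and the input. For a known model, the problem is solved through coupled Riccati equations; see Yong \cite{yong}, Elliott, Li and Ni \cite{elliott}, and Ni, Li and Zhang \cite{ni}. Stochastic LQR problems with a known model can also be written as semidefinite programs (SDPs) \cite{yao,gattami}. In applications, however, the drift and the diffusion usually have to be inferred from measurements.

Lee and Hu \cite{lee} connected Lagrangian duality with Q-learning for the deterministic LQR. Jiang, Wang, Zhang, Ho and Wu \cite{jiang} carried this approach to the MF-SLQR problem and proved strong duality under stabilizability and detectability. Their algorithm replaces the drift by pooled second moments. It needs the diffusion, a stabilizing initial gain and a positive definite Gram matrix. For related problems with multiplicative noise, the model-free methods in \cite{guosdp,cao} avoid the initial stabilizer. The policy iteration in \cite{guowang} treats mean-field social control with all coefficients unknown, under rank conditions that require at least $(n+m)(n+m+1)/2$ data sets for $n$ states and $m$ inputs. These methods, like the identification scheme in \cite{xing}, aim to recover the plant or its optimal gain.

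One pooled batch generally does not determine the diffusion. Following the informativity viewpoint of van Waarde et al.\ \cite{waarde}, we therefore consider all models consistent with the data. The closest results are those of Coppens, Schuurmans and Patrinos \cite{coppens1,coppens2}, whose robust design uses a noise covariance that dominates the ambiguity set. The design is exact when that covariance belongs to the set. Our set generally has no largest member, and its worst member depends on the gain. Exact results for other uncertainty sets include the stochastic stability radii in \cite{hp}, the saddle points for additive noise in \cite{taskesen}, and the minimax theorems for rectangular robust Markov decision processes in \cite{wkr,goyal}. To our knowledge, no exact duality theorem was available for the set defined by measured moments.

The contributions are the following. Throughout, the weight is positive semidefinite and the initial moment is positive definite.
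\begin{itemize}
\item Theorem \ref{th:main} proves strong duality with unknown drift, diffusion and number of noise channels, provided that the weight or the Gram matrix is positive definite. It covers one batch of exact moments with no prior information. It also covers any number of batches when the unknown noise is uncorrelated across coordinates. The strong duality theorem of \cite{jiang} is the special case in which the diffusion is known.
\item Theorem \ref{th:sharp} shows that these two restrictions cannot be relaxed together. Two batches and noise correlated within pairs of coordinates already allow an infinite gap and make the values NP-hard to compute.
\item For arbitrary batches, Theorem \ref{th:alg} gives a model-free algorithm without an initial stabilizer. Every gain it returns is stabilizing and has a certified cost. If the plant has an optimal gain whose moment matrix lies in the span of the recorded Gram matrices, the optimal cost is reached.
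\end{itemize}
Section 2 states the problem. Section 3 develops the duality theory, and Section 4 the algorithm. Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

Notation: $M'$, $M^\dagger$, $\|M\|$: transpose, pseudoinverse and spectral norm; $\ip{M}{N}=\Tr(M'N)$; $\B_n$: the space of matrices $X=\diag(\bar X,\tilde X)$ with symmetric $n\times n$ blocks, called the mean and fluctuation blocks; $\B_n^+$: its positive semidefinite cone; $\Phi^*$: the adjoint of a linear map between such spaces; $\M(\xi,\eta)=\diag(\E\xi\,\E\eta',\operatorname{Cov}(\xi,\eta))$ and $\M(\xi)=\M(\xi,\xi)$ for random vectors; $\inf\emptyset=+\infty$.

\section{Problem formulation and preliminaries}
\subsection{Preliminaries}
Let $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $d=n+m$. Put $v_k=[x_k'\ u_k']'$, $\bar v_k=\E v_k$ and $\tilde v_k=v_k-\bar v_k$. Consider
\begin{equation}\label{sys}
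x_{k+1}=\hat G\bar v_k+G\tilde v_k+\sum_{i=1}^q(\hat C_i\bar v_k+C_i\tilde v_k)w_k^i .
\end{equation}
The process $v_k$ is square integrable and adapted to a filtration $\mathscr F_k$. The noise $w_k$ is $\mathscr F_{k+1}$-measurable, with $\E[w_k|\mathscr F_k]=0$ and $\E[w_kw_k'|\mathscr F_k]=I$. Each pair $(\hat C_i,C_i)$ is called a \emph{channel}. The system of \cite{jiang} is the case $q=1$.

With $\G=\diag(\hat G,G)$, taking moments in \eqref{sys} gives
\begin{equation}\label{mom}
\M(x_{k+1},v_k)=\G\M(v_k),\qquad \M(x_{k+1})=\Phi(\M(v_k)),
\end{equation}
where
\[
\Phi(\Sigma)=\G\Sigma\G'+\sum_{i=1}^q\diag\big(0,\ \hat C_i\bar\Sigma\hat C_i'+C_i\tilde\Sigma C_i'\big).
\]
Each term of $\Phi:\B_d\to\B_n$ preserves the semidefinite order. We write $\theta$ for a model of the form \eqref{sys} and $\Phi_\theta$ for its moment map. Put $T=\diag([I_n\ 0],[I_n\ 0])$, so that $\M(x_k)=T\M(v_k)T'$.

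Fix finitely many random initial states $z_l$ and a weight $\Lambda\in\B_d$. We always assume
\[
\Lambda\ge0,\qquad Z:=\sum_l\M(z_l)>0 .
\]
The condition on $Z$ is the initial-state condition of \cite{jiang}, where $\Lambda=\diag(Q+\bar Q,R+\bar R,Q,R)$. A control consists of one adapted input process for each $z_l$. Write $\Sigma_k=\sum_l\M(v_k^l)$ and $X_k=T\Sigma_kT'$. The cost is $\sum_{k\ge0}\ip{\Lambda}{\Sigma_k}$. When $\sum_k\Sigma_k$ converges, it is called the \emph{total moment}.

\begin{definition}
A control is admissible if $X_k\to0$. The infimum of the cost over admissible controls is $J^*(\theta)$. A gain $K=(F,\bar F)$ stabilizes $\theta$ if $u_k=Fx_k+\bar F\E x_k$ gives $\E\|x_k\|^2\to0$ from every initial state. Its cost is then denoted by $J(\theta,K)$. Otherwise $J(\theta,K)=+\infty$.
\end{definition}

Admissible controls may be nonlinear, randomized and history dependent. For a gain $K$, define
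\[
\F=\diag\left(\begin{bmatrix}I\\F+\bar F\end{bmatrix},\begin{bmatrix}I\\F\end{bmatrix}\right),\qquad L(X)=\Phi_\theta(\F X\F').
\]
Then $X_k=L^k(Z)$ and $\Sigma_k=\F X_k\F'$. The matrices $\M(x_0)$ span $\B_n$, so $K$ stabilizes $\theta$ if and only if $L^k\to0$.

If $\Sigma\in\B_d^+$ and $T\Sigma T'>0$, partition both blocks of $\Sigma$ according to $(x,u)$ and define the gain $K(\Sigma)$ by
\begin{equation}\label{gain}
F=\tilde\Sigma_{ux}\tilde\Sigma_{xx}^{-1},\qquad F+\bar F=\bar\Sigma_{ux}\bar\Sigma_{xx}^{-1}.
\end{equation}
The following facts are standard in the SDP approach.

\begin{lemma}\label{lem:basic}
Let $\theta$ be a model, $\Sigma\in\B_d^+$ and $P\in\B_n^+$.
\begin{enumerate}
\item If $T\Sigma T'\ge\Phi_\theta(\Sigma)+Z$, then $K(\Sigma)$ stabilizes $\theta$ and $J(\theta,K(\Sigma))\le\ip\Lambda\Sigma$.
\item If $\Lambda+\Phi_\theta^*(P)\ge T'PT$, then $J^*(\theta)\ge\ip PZ$.
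\item If $\Phi_\theta^*(P)\ge T'PT$ and $P\ne0$, then $\theta$ has no admissible control.
\end{enumerate}
\end{lemma}
\textit{Proof:} See Appendix A.

\subsection{Problem Formulation}
The drift of the plant is unknown. Some channels, possibly none, are known, and their contribution to $\Phi$ is denoted by $\Pi_0$. The other channels are unknown, and their number is an arbitrary nonnegative integer.

To allow for structural information, we partition the state coordinates into $p\ge1$ \emph{groups}. Each unknown channel is required to have its nonzero rows in one group. The choice $p=1$ imposes nothing, whereas $p=n$ makes the unknown noise uncorrelated across coordinates. Thus
\[
\Phi_\theta(\Sigma)=\G\Sigma\G'+\Pi_0(\Sigma)+\sum_{g=1}^p\Pi_g(\Sigma),
\]
where $\Pi_g(\Sigma)$ is supported on the fluctuation coordinates of group $g$.

A \emph{batch} is a finite family of random transitions $(v,x^+)$ of the plant under any adapted inputs. From batch $j\in\{1,\dots,r\}$ we retain only
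\[
S_j=\sum\M(v),\qquad W_j=\sum\M(x^+,v),\qquad Y_j=\sum\M(x^+).
\]
The matrices $S_j$ and $W_j$ are contained in the record formed in one iteration of \cite[Algorithm 3]{jiang}, and $Y_j$ comes from the same trajectories. If the initial laws can be chosen, one-step experiments realize any $S_j\in\B_d^+$. Moments are taken to be exact, except in Proposition \ref{prop:pert}.

Put $S=\sum_jS_j$, and let $\Theta$ be the set of models of the above form with
\[
W_j=\G S_j,\qquad Y_j=\Phi_\theta(S_j),\qquad j=1,\dots,r.
\]
By \eqref{mom}, $\Theta$ contains the plant $\theta^\circ$.

\noindent\textbf{Problem 1} (Primal Problem). Find
\[
J_{\mathcal P}=\inf_K\ \sup_{\theta\in\Theta}J(\theta,K).
\]
\textbf{Problem 2} (Dual Problem). Find
\[
J_{\mathcal D}=\sup_{\theta\in\Theta}J^*(\theta).
\]
In Problem 1, one static gain must serve all consistent models. In Problem 2, the controller is told the model and may use any admissible control. Hence $J_{\mathcal D}\le J_{\mathcal P}$. Problem 1 is nonconvex in $K$ even for a single model.

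Define from the data
\[
\G_0=\Big(\sum_jW_j\Big)S^\dagger,\qquad \Phi_0(\Sigma)=\G_0\Sigma\G_0'+\Pi_0(\Sigma),\qquad E_j=Y_j-\Phi_0(S_j).
\]
Let $E_{jg}\in\B_n$ be the part of the residual $E_j$ supported on the fluctuation coordinates of group $g$. Every $\theta\in\Theta$ has $\G_0=\G SS^\dagger$. Consequently, a model belongs to $\Theta$ if and only if
\begin{equation}\label{cons}
\G=\G_0\ \text{on }\operatorname{range}S,\qquad \Pi_g(S_j)=E_{jg}\quad\text{for all }j,g.
\end{equation}

\begin{assumption}\label{asm}
\mbox{}
\begin{itemize}
\item[(A1)] $S>0$ or $\Lambda>0$.
\item[(A2)] For each $g$, the matrices $E_{1g},\dots,E_{rg}$ are scalar multiples of one matrix.
\end{itemize}
\end{assumption}

\begin{remark}
Condition (A2) holds automatically if $r=1$, if all groups are singletons, or if all channels of the plant are known. Stabilizability and detectability are not assumed.
\end{remark}

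\section{Reformulation of the Data-Based Problem by Duality}
\subsection{Primal-Dual Problem}
For $a\in\mathbb R^r$, write $S[a]=\sum_ja_jS_j$, $E_g[a]=\sum_ja_jE_{jg}$ and $E[a]=\sum_ja_jE_j$. The coefficients may be negative.

\noindent\textbf{Problem 3} (Primal SDP). Over $\Sigma\in\B_d$ and $t_1,\dots,t_p\in\mathbb R^r$, find $V_{\mathcal P}=\inf\ip\Lambda\Sigma$ subject to
\begin{align}
&0\le\Sigma\le S[t_g],\qquad g=1,\dots,p,\label{p1}\\
&\mathcal R(\Sigma,t):=T\Sigma T'-\Phi_0(\Sigma)-\sum_gE_g[t_g]\ge Z.\label{p2}
\end{align}
\textbf{Problem 4} (Dual SDP). Over $P\in\B_n^+$ and $H_1,\dots,H_p\in\B_d^+$, find $V_{\mathcal D}=\sup\ip PZ$ subject to
\begin{align}
&\ip{H_g}{S_j}=\ip P{E_{jg}}\qquad\text{for all }j,g,\label{d1}\\
&S\big(\Lambda+\Omega(P,H)\big)S\ge0,\label{d2}
\end{align}
where $\Omega(P,H)=\Phi_0^*(P)+\sum_gH_g-T'PT$.

For one batch, all $t_g$ can be replaced by the smallest of them. Problem 3 then becomes
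\begin{equation}\label{one}
\inf_{\Sigma,t}\ \ip\Lambda\Sigma\quad\text{s.t.}\quad 0\le\Sigma\le tS,\quad T\Sigma T'\ge\Phi_0(\Sigma)+tE_1+Z .
\end{equation}
Compared with the SDP for a known model, this has one more scalar variable and one more matrix inequality. The next two results do not use Assumption \ref{asm}.

\begin{proposition}\label{prop:safe}
If $(\Sigma,t)$ is feasible for Problem 3, then $K(\Sigma)$ stabilizes every $\theta\in\Theta$, with $J(\theta,K(\Sigma))\le\ip\Lambda\Sigma$. In particular, $J_{\mathcal P}\le V_{\mathcal P}$.
\end{proposition}
\textit{Proof:} See Appendix B.

\begin{proposition}\label{prop:sdp}
We have $V_{\mathcal P}=V_{\mathcal D}$. If this value is finite, Problem 4 attains it. If Problem 3 is infeasible, there are $P\in\B_n^+\setminus\{0\}$ and $H_g\in\B_d^+$ satisfying \eqref{d1} and $S\Omega(P,H)S\ge0$.
\end{proposition}
\textit{Proof:} See Appendix C.

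\subsection{Strong Duality}
So far, the SDP is only an upper bound. The key step toward exactness is that its multipliers can be realized as noise channels that agree with the data.

\begin{lemma}\label{lem:real}
Suppose (A2) holds and $P\in\B_n^+$, $H_g\in\B_d^+$ satisfy \eqref{d1}. Then some $\theta\in\Theta$ satisfies
\[
S\big(\Phi_\theta^*(P)-T'PT\big)S\ge S\Omega(P,H)S .
\]
\end{lemma}
\textit{Proof:} See Appendix D.

For $r=p=1$ and $\ip P{E_1}>0$, the unknown noise of this model is
\[
\Pi_1(\Sigma)=\frac{\ip{H_1}\Sigma}{\ip P{E_1}}\,E_1 .
\]
Maps of this type are known in quantum information as measure-and-prepare maps \cite{hsr}.

\begin{theorem}[Strong Duality]\label{th:main}
Under Assumption \ref{asm}, the following hold.
\begin{enumerate}
\item $J_{\mathcal P}=J_{\mathcal D}=V_{\mathcal P}=V_{\mathcal D}$ in $[0,+\infty]$.
\item If $S>0$, the supremum in Problem 2 is attained, and the following are equivalent:
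\begin{itemize}
\item[(a)] every $\theta\in\Theta$ has an admissible control;
\item[(b)] one gain stabilizes every $\theta\in\Theta$;
\item[(c)] Problem 3 is feasible.
\end{itemize}
\item If $\Lambda>0$ and the common value is finite, the infimum in Problem 1 is attained.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix E.

\begin{remark}
Theorem \ref{th:main} contains \cite[Theorem 3.1]{jiang}. Let the plant be stabilizable, let its channels be known, and take any batch with $S>0$. The residual vanishes, every $\theta\in\Theta$ has the moment map $\Phi$ of the plant, and \eqref{d1} forces $H_g=0$. In our notation, the Lagrangian of \cite{jiang} with multiplier $\mathfrak X\in\B_d$ is
\[
\ip{\F'\mathfrak X\F}{Z}+\ip{\Lambda+\Phi^*(\F'\mathfrak X\F)-\mathfrak X}{\Sigma}.
\]
Take $\mathfrak X=\Lambda+\Phi^*(P)$ with $P$ optimal in Problem 4. Since $T\F=I$, \eqref{d2} gives $\F'\mathfrak X\F\ge P$ for every gain. The Lagrangian is therefore at least $\ip PZ=J_{\mathcal P}$ for all gains and all $\Sigma\ge0$, so its duality gap is zero. The new content of Theorem \ref{th:main} is the case in which the data do not determine $\Phi$.
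\end{remark}

\begin{remark}\label{rem:channels}
The least favourable model generally has several channels. If the plant is known to have just one unknown channel, Proposition \ref{prop:safe} still applies. We do not claim that $V_{\mathcal P}$ is tight for that smaller model class.
\end{remark}

\subsection{Limits of Strong Duality}
Condition (A2) can first fail with two batches and a group of size two. The conclusion can already fail there.

\begin{theorem}\label{th:sharp}
Consider data with $r=2$, $S>0$ and groups of size at most two.
\begin{enumerate}
\item There is an instance with $n=5$, $m=1$, $\Lambda>0$ and no known channel such that $J_{\mathcal D}\le1.02$ and $J_{\mathcal P}\ge5/2-\sqrt2>1.08$.
\item After suitable known channels are added to this instance, $J_{\mathcal D}\le54$, but no gain stabilizes all of $\Theta$. Thus $J_{\mathcal P}=+\infty$.
\item For rational data, computing either $J_{\mathcal P}$ or $J_{\mathcal D}$ within additive error $1/(4n)$ is NP-hard.
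\end{enumerate}
Parts 1 and 2 also hold with $p=1$.
\end{theorem}
\textit{Proof:} See Appendix F.

\section{Model-Free Primal-Dual MF-SLQR Design}
Problems 3 and 4 can be formed from any batches, so they can be solved again whenever data arrive. This gives Algorithm 1. With $\Pi_0=0$ and $p=1$, it uses no system coefficient.

\begin{algorithm}
\caption{Model-Free PD Algorithm}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose a tolerance $\varepsilon>0$ and set $r=0$.
\State \textbf{Repeat Steps 3--5.}
\State \textbf{Data Update:} Increase $r$ by one, record $(S_r,W_r,Y_r)$ under any input, and recompute $\Phi_0$ and the residuals.
\State \textbf{Primal-Dual Update:} If Problem 3 is feasible, find feasible points of Problems 3 and 4 with $\ip\Lambda\Sigma-\ip PZ\le\varepsilon$.
\State \textbf{Gain Update:} In that case, output $K(\Sigma)$ and the bound $\ip\Lambda\Sigma$.
\State \textbf{Until} the bound is acceptable or $S_1,\dots,S_r$ span $\B_d$.
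\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:alg}
The following hold without Assumption \ref{asm}.
\begin{enumerate}
\item $V_{\mathcal P}$ is nonincreasing in $r$. Every gain returned by Algorithm 1 stabilizes the plant and costs at most $V_{\mathcal P}+\varepsilon$.
\item Let $\Sigma^\circ$ be the total moment of some control for the plant. If $a,b\in\mathbb R^r$ and $0\le\delta<1$ satisfy
\[
S[a]\le\Sigma^\circ\le S[b],\qquad E[b]-E[a]\le\delta Z,
\]
then $V_{\mathcal P}\le\ip\Lambda{\Sigma^\circ}/(1-\delta)$.
\item Suppose a stabilizing gain attains $J^*(\theta^\circ)$ and its total moment lies in $\operatorname{span}\{S_1,\dots,S_r\}$. Then $J_{\mathcal P}=J_{\mathcal D}=V_{\mathcal P}=J^*(\theta^\circ)$. Problem 3 attains this value, and each optimal point gives an optimal gain for the plant.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix G.

The span condition holds at the latest after $d(d+1)$ batches with linearly independent Gram matrices. This count has the same order as the rank conditions in \cite{guowang}. The improvement concerns the earlier stages. Every returned gain is certified, and under Assumption \ref{asm} its worst-case cost over $\Theta$ is within $\varepsilon$ of the best possible.

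In practice the moments are Monte Carlo estimates. The one-batch program tolerates such errors.

\begin{proposition}\label{prop:pert}
Let $r=1$, $S>0$ and $0\le\eta\le1/2$. Suppose the estimates $S^e\in\B_d$, $E^e\in\B_n$ and the block diagonal estimate $\G^e$ satisfy
\[
(1-\eta)S\le S^e\le S,\qquad\|E^e-E_1\|\le\eta,
\]
and $\|\G^e\Sigma(\G^e)'-\G_0\Sigma\G_0'\|\le\eta$ whenever $0\le\Sigma\le S$. In \eqref{one}, replace $(S,\G_0,E_1)$ by $(S^e,\G^e,E^e+2\eta I)$. Then every feasible point of the new program is feasible for \eqref{one}. Moreover, if $(\Sigma,t)$ is feasible for \eqref{one} and
\[
\delta:=t\eta(7+2\|E_1\|)/\lambda_{\min}(Z)<1,
\]
then the new program has value at most $\ip\Lambda\Sigma/(1-\delta)$.
\end{proposition}
\textit{Proof:} See Appendix G.

\section{Examples}
The first example compares \eqref{one} with the usual robust designs. Let the plant be
\[
x_{k+1}=\sqrt s\,(x_k-\E x_k)w_k,\qquad s>0.
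\]
Take $\Pi_0=0$, $p=1$, $\Lambda=I$, $Z=I$, and one batch with $S=I$. Then $\G_0=0$ and $E_1=s\diag(0,I_n)$. Program \eqref{one} requires $(ts+1)I\le\tilde\Sigma_{xx}\le tI$ and $\bar\Sigma_{xx}\ge I$. It is feasible exactly when $s<1$, with value $n+n/(1-s)$. These are the true stability threshold and optimal cost of the plant.

Suppose instead that one seeks a gain and a common Lyapunov matrix $P\in\B_n^+$, with $P>L^*(P)$ for all $\theta\in\Theta$. The consistent models $\Pi_1(\Sigma)=\tilde\Sigma_{ii}E_1$, $i\le n$, force $\tilde P_{ii}>s\Tr\tilde P$. Summing over $i$ gives $s<1/n$. Stabilizing one model whose moment map dominates all of $\Theta$ would also produce such a $P$. Both approaches therefore lose a factor of at least $n$ in the tolerable noise variance.

The second example shows that (A1) cannot be omitted. Let $n=m=1$, and let the plant have zero drift and only the known channel $(\tilde x_k+\tilde u_k)w_k$. Let the stage cost be $\E u_k^2$. Record one batch with $u=0$ and $TS_1T'>0$. Consistent models then differ only in how $u$ enters.

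For any fixed consistent model, $u_k=-\epsilon\tilde x_k$ multiplies the variance by $1-2\epsilon+O(\epsilon^2)$ at each step. For small $\epsilon>0$ it is stabilizing and costs $O(\epsilon)$, so $J_{\mathcal D}=0$. However, $F=0$ does not stabilize the plant, and any $F\ne0$ is destabilized by a consistent model with sufficiently large input noise. Hence $J_{\mathcal P}=+\infty$.

\section{Conclusion}
Under Assumption \ref{asm}, strong duality for the MF-SLQR problem extends from one model to all models consistent with exact second-moment data. The primal SDP supplies the gain, and the dual SDP supplies models that prove its bound tight. With two batches and pairwise correlated noise, the gap can be infinite and the values are NP-hard to compute. We leave open the exact minimax value when the number of unknown channels is bounded in advance, as in Remark \ref{rem:channels}.

\section*{Appendix A}
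\textit{Proof of Lemma \ref{lem:basic}.}
(1) Put $X=T\Sigma T'\ge Z>0$. By \eqref{gain}, $\Sigma-\F X\F'$ vanishes outside its two input blocks, which are Schur complements of $\bar\Sigma$ and $\tilde\Sigma$. Hence $\F X\F'\le\Sigma$ and $L(X)+Z\le X$. Iterating gives $\sum_{k<N}L^k(Z)\le X$ for every $N$, so $L^k(Z)\to0$. Every element of $\B_n$ lies between $-cZ$ and $cZ$ for some $c$, and $L$ preserves order. Thus $L^k\to0$. The cost is at most $\ip\Lambda{\F X\F'}\le\ip\Lambda\Sigma$.

(2) For any control, pairing the hypothesis with $\Sigma_k\ge0$ gives
\[
\ip\Lambda{\Sigma_k}\ge\ip P{X_k}-\ip P{X_{k+1}} .
\]
For an admissible control, sum over $k$ and use $X_0=Z$ and $X_k\to0$.

(3) The same pairing gives $\ip P{X_k}\ge\ip PZ>0$ for all $k$. So $X_k$ cannot tend to zero. \hfill$\square$

\section*{Appendix B}
\textit{Proof of Proposition \ref{prop:safe}.}
If $Sy=0$, then $S_jy=0$ for all $j$, and \eqref{p1} gives $\Sigma y=0$. Thus $\operatorname{range}\Sigma\subset\operatorname{range}S$. For $\theta\in\Theta$, \eqref{cons} now yields $\G\Sigma\G'=\G_0\Sigma\G_0'$. Since $\Pi_g$ is linear and preserves order,
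\[
\Pi_g(\Sigma)\le\Pi_g(S[t_g])=E_g[t_g].
\]
Therefore \eqref{p2} implies $T\Sigma T'\ge\Phi_\theta(\Sigma)+Z$. Apply Lemma \ref{lem:basic}(1). \hfill$\square$

\section*{Appendix C}
\textit{Proof of Proposition \ref{prop:sdp}.}
Let $(\Sigma,t)$ and $(P,H)$ be feasible. We have $\operatorname{range}\Sigma\subset\operatorname{range}S$ and $\ip{H_g}\Sigma\le\ip{H_g}{S[t_g]}=\ip P{E_g[t_g]}$. Hence
\[
0\le\ip{\Lambda+\Omega(P,H)}\Sigma\le\ip\Lambda\Sigma-\ip P{\mathcal R(\Sigma,t)}\le\ip\Lambda\Sigma-\ip PZ .
\]
So $V_{\mathcal D}\le V_{\mathcal P}$. If $V_{\mathcal P}=0$, the point $(P,H)=0$ is dual optimal.

Otherwise, fix $0<\gamma\le V_{\mathcal P}$, where $\gamma=\infty$ is allowed with $\gamma^{-1}=0$. Let $\mathscr V$ be the space of matrices in $\B_d$ whose range lies in that of $S$. Consider the linear map
\[
(\Sigma,t)\mapsto\big(\Sigma,\ S[t_1]-\Sigma,\dots,S[t_p]-\Sigma,\ \mathcal R(\Sigma,t)-\gamma^{-1}\ip\Lambda\Sigma Z\big)
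\]
from $\mathscr V\times\mathbb R^{rp}$ to $\mathscr V^{p+1}\times\B_n$.

Its range misses the interior of the positive semidefinite cone of the target space. Indeed, an interior point would satisfy \eqref{p1} and $\mathcal R(\Sigma,t)\ge cZ$ for some $c>\gamma^{-1}\ip\Lambda\Sigma\ge0$. Then $(\Sigma,t)/c$ would be feasible with objective less than $\gamma$.

This cone is self-dual. By separation, some nonzero positive semidefinite tuple $(H_0,H_1,\dots,H_p,P)\in\mathscr V^{p+1}\times\B_n$ is orthogonal to the range. The coefficients of $t$ give \eqref{d1}, and those of $\Sigma$ give
\begin{equation}\label{sep}
S\big(\gamma^{-1}\ip PZ\Lambda+\Omega(P,H)\big)S=SH_0S\ge0 .
\end{equation}
If $P=0$, then $\ip{H_g}S=0$ for $g\ge1$. This forces $H_g=0$ because $H_g\in\mathscr V$. Then \eqref{sep} gives $H_0=0$, a contradiction. Thus $P\ne0$ and $\ip PZ>0$.

For finite $\gamma$, scale the tuple so that $\ip PZ=\gamma$. This gives a dual feasible point with value $\gamma$, which proves both equality and attainment. If Problem 3 is infeasible, take $\gamma=\infty$ in \eqref{sep}. \hfill$\square$

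\section*{Appendix D}
\textit{Proof of Lemma \ref{lem:real}.}
First let $H\in\B_d^+$ and $D=\diag(0,\tilde D)\ge0$. Factor
\[
\bar H=\sum_{a=1}^d\hat h_a\hat h_a',\qquad\tilde H=\sum_{a=1}^dh_ah_a',\qquad\tilde D=\sum_bf_bf_b'.
\]
The channels $(f_b\hat h_a',f_bh_a')$ together contribute the map
\begin{equation}\label{mp}
\Sigma\mapsto\ip H\Sigma D .
\end{equation}
If $\tilde D$ is supported on one group, so are these channels.

Now take the drift $\G_0$, put $D_g=\sum_jE_{jg}\ge0$, and choose each $\Pi_g$ as follows.

If $\ip P{D_g}>0$, then (A2) gives scalars $c_{jg}$ with $E_{jg}=c_{jg}D_g$. Set
\[
\Pi_g(\Sigma)=\frac{\ip{H_g}\Sigma}{\ip P{D_g}}D_g .
\]
This map has the form \eqref{mp}. By \eqref{d1}, $\Pi_g(S_j)=c_{jg}D_g=E_{jg}$. Also $\Pi_g^*(P)=H_g$.

If $\ip P{D_g}=0$, summing \eqref{d1} over $j$ gives $\ip{H_g}S=0$, and hence $SH_gS=0$. Use the channels of the plant for this group. They satisfy $\Pi_g(S_j)=E_{jg}$ and $\Pi_g^*(P)\ge0$.

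The resulting model satisfies \eqref{cons}, and $S(\Pi_g^*(P)-H_g)S\ge0$ in both cases. Summing over $g$ proves the claim. \hfill$\square$

\section*{Appendix E}
\textit{Proof of Theorem \ref{th:main}.}
(1) Propositions \ref{prop:safe} and \ref{prop:sdp} give
\[
J_{\mathcal D}\le J_{\mathcal P}\le V_{\mathcal P}=V_{\mathcal D}.
\]
It remains to prove $J_{\mathcal D}\ge\ip PZ$ for every dual feasible $(P,H)$. Lemma \ref{lem:real} provides $\theta\in\Theta$ with
\begin{equation}\label{bell}
S\big(\Lambda+\Phi_\theta^*(P)-T'PT\big)S\ge0 .
\end{equation}
If $S>0$, Lemma \ref{lem:basic}(2) gives $J^*(\theta)\ge\ip PZ$.

If $S$ is singular, then $\Lambda>0$ by (A1). Choose $0<\delta<\lambda_{\min}(\Lambda)$ and put $P_\epsilon=(1-\epsilon)P+\epsilon\delta I$ for $0<\epsilon<1$. The matrix
\begin{align*}
M_\epsilon&:=\Lambda+\Phi_\theta^*(P_\epsilon)-T'P_\epsilon T\\
&=(1-\epsilon)\big(\Lambda+\Phi_\theta^*(P)-T'PT\big)+\epsilon\big(\Lambda-\delta T'T+\delta\Phi_\theta^*(I)\big)
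\end{align*}
is positive definite on $\operatorname{range}S$, by \eqref{bell} and $T'T\le I$.

Let $N=I-SS^\dagger$, and let $e$ be the unit vector of a fluctuation coordinate of the state. Using \eqref{mp}, add to $\theta$ channels that contribute $\rho\ip N\Sigma ee'$, with $\rho>0$. Since $\ip N{S_j}=0$, the new model $\theta_\rho$ lies in $\Theta$. For this model, $M_\epsilon$ is replaced by $M_\epsilon+\rho(e'P_\epsilon e)N$. Here $e'P_\epsilon e>0$, so a Schur complement with respect to $\operatorname{range}S$ shows that this matrix is positive definite for large $\rho$. Lemma \ref{lem:basic}(2) gives
\[
J_{\mathcal D}\ge J^*(\theta_\rho)\ge\ip{P_\epsilon}Z\ge(1-\epsilon)\ip PZ .
\]
Now let $\epsilon\to0$.

(2) Proposition \ref{prop:safe} gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate. If (c) fails, Proposition \ref{prop:sdp}, Lemma \ref{lem:real} and $S>0$ give $\theta\in\Theta$ and a nonzero $P\ge0$ with $\Phi_\theta^*(P)\ge T'PT$. By Lemma \ref{lem:basic}(3), (a) fails, and this model attains $J_{\mathcal D}=+\infty$. If (c) holds, the model obtained in part (1) from a dual optimal point attains $J_{\mathcal D}$.

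(3) For $\Lambda>0$, the formula
\[
J(\theta,K)=\sum_{k\ge0}\ip\Lambda{\F L^k(Z)\F'}
\]
holds for every gain. Indeed, if $K$ does not stabilize $\theta$, then $L^k(Z)\not\to0$, and the series diverges because $\F'\Lambda\F\ge\lambda_{\min}(\Lambda)I$. Its terms are nonnegative and continuous in $K$. Hence $\sup_\theta J(\theta,K)$ is lower semicontinuous. It is at least $\ip\Lambda{\F Z\F'}$, which tends to infinity as $\|F\|+\|\bar F\|\to\infty$. The infimum is therefore attained. \hfill$\square$

\section*{Appendix F}
\textit{Proof of Theorem \ref{th:sharp}.}
All three parts use the following batches. Let $e_1,e_2$ be the unit vectors of the fluctuation coordinates of $x^1,x^2$. Let $\mathcal A$ be a set of other fluctuation coordinates of $v$, and fix $\mu>1$. Let $S\in\B_d$ be diagonal, with entries $1$ on $\mathcal A$ and $\mu$ elsewhere. Put
\[
S_1=\tfrac12(S+\mu e_1e_1'-\mu e_2e_2'),\qquad S_2=\tfrac12(S-\mu e_1e_1'+\mu e_2e_2').
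\]
These matrices are positive semidefinite, with kernels spanned by $e_2$ and $e_1$, respectively. In this appendix, entries of $\Sigma$ refer to its fluctuation block. We use three kinds of groups.

A \emph{quiet group} has zero residuals. Since $S>0$, its only consistent noise map is zero.

A \emph{pair group} has size two and residuals $\mu\alpha\alpha'$ and $\mu\beta\beta'$, with $\alpha,\beta$ linearly independent. Its consistent maps are exactly
\begin{equation}\label{pair}
\Pi_g(\Sigma)=\Sigma_{11}\alpha\alpha'+\Sigma_{22}\beta\beta'+\sigma\Sigma_{12}(\alpha\beta'+\beta\alpha'),\qquad|\sigma|\le1 .
\end{equation}
To see this, write each channel as $[\hat C_i\ C_i]=\alpha f_i'+\beta h_i'$. The first residual forces $h_i'S_1h_i=0$, and the second forces $f_i'S_2f_i=0$. Thus $f_i=\xi_ie_1$ and $h_i=\chi_ie_2$, with $\sum\xi_i^2=\sum\chi_i^2=1$. This gives \eqref{pair} with $\sigma=\sum\xi_i\chi_i$. Conversely, two such channels realize any $|\sigma|\le1$.

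An \emph{output group} is a singleton whose two residual variances equal $1/2$. Its consistent maps contribute the variance $\ip H\Sigma$, where $H\in\B_d^+$ and $\ip H{S_1}=\ip H{S_2}=1/2$. In particular, $H=hh'$ is allowed for every unit vector $h$ supported on $\mathcal A$. For every allowed $H$ and every $\Sigma\ge0$,
\begin{equation}\label{out}
\ip H\Sigma\le\lambda_{\max}(S^{-1/2}\Sigma S^{-1/2})\le\lambda_{\max}(\Sigma_{\mathcal A})+\Tr(\Sigma)/\mu ,
\end{equation}
where $\Sigma_{\mathcal A}$ is the principal submatrix on $\mathcal A$. The second inequality holds because the norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks.

Any choice of the maps above can serve as the plant. Since $S>0$, all consistent models have the same drift.

\textit{Part 1.} Take $n=5$, $m=1$ and zero drift. The groups $\{1\}$ and $\{2\}$ are quiet. The group $\{3,4\}$ is a pair with $\alpha=(1,1)'/2$ and $\beta=(1,-1)'/2$, and $\{5\}$ is an output. Let $\mathcal A$ consist of $\tilde x^4$ and $\tilde u$. Put
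\[
\mu=1/\epsilon,\qquad Z_0=(e_1+e_2)(e_1+e_2)',\qquad Z=Z_0+\epsilon I,\qquad\Lambda=\Lambda_0+\epsilon I,
\]
where $\Lambda_0$ represents the stage cost $\E[(\tilde u-\tilde x^1)^2+\tfrac12(\tilde x^3)^2+(\tilde x^5)^2]$.

Fix any gain, and let $f$ be the sum of the first two entries of $F$. We bound its cost from below by the first three stage costs with $Z_0$ and $\Lambda_0$.
\begin{itemize}
\item For $\sigma=1$ and $H$ selecting $\tilde u$, the first cost is $(1-f)^2$. At time 1, the variances of $x^3$ and $x^5$ are $1$ and $f^2$.
\item For $\sigma=-1$ and $H$ selecting $\tilde x^4$, the first cost is again $(1-f)^2$. The variance of $x^4$ at time 1 is $1$, and so is that of $x^5$ at time 2.
\end{itemize}
For one of these models, the three costs therefore add up to at least
\begin{equation}\label{low}
(1-f)^2+\max\{f^2+\tfrac12,\,1\}\ge\tfrac52-\sqrt2 .
\end{equation}
For $f\le1/\sqrt2$, the inequality follows from the second entry of the maximum. For $f\ge1/\sqrt2$, it follows because $(1-f)^2+f^2$ is increasing there. This proves the bound on $J_{\mathcal P}$.

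Now fix any consistent model, with parameters $\sigma$ and $H$. Put $s=(1-\sigma)/2$ and $f=(1+s)/2$, and apply $u=f\tilde x^1$. Let $\Sigma$ be the sum of the moments up to any time $N\ge1$. The variables $x^1,x^2,u$ and all means vanish after time 0. By \eqref{pair},
\[
\Sigma_{33}=1-s+\tfrac32\epsilon,\qquad\Sigma_{44}=s+\tfrac32\epsilon,\qquad\Sigma_{uu}=f^2(1+\epsilon),\qquad\Sigma_{4u}=0 .
\]
Also $\Tr\Sigma=\Sigma_{55}+O(1)$. Here and below, the constants do not depend on $N$ or on the model. Since $f^2\ge s$, \eqref{out} gives
\[
\Sigma_{55}\le\epsilon+\ip H\Sigma\le f^2+O(\epsilon)+\epsilon\Sigma_{55}.
\]
Thus the total moment is finite and $\Sigma_{55}\le f^2+O(\epsilon)$. The cost is at most
\[
(1-f)^2+\tfrac12(1-s)+f^2+O(\epsilon)=1-\tfrac12s(1-s)+O(\epsilon).
\]
Fix $\epsilon$ so small that this is at most $1.02$ for all consistent models.

For $p=1$, the same data define a larger set $\Theta$, so the lower bound persists. The upper bound used only the diagonal blocks of the noise map on $\{1\},\{2\},\{3,4\},\{5\}$. These blocks are generated by the corresponding rows of the channels and satisfy the same residual equations. Hence the upper bound persists too.

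\textit{Part 2.} Add known channels with $\Pi_0(\Sigma)=\ip\Lambda\Sigma Z_0/1.04$, using \eqref{mp}. Add $\Pi_0(S_j)$ to $Y_j$, so that the residuals do not change.

Let $\Phi$ be the moment map of any model from Part 1, and let $\Sigma$ be the total moment constructed there. Then $T\Sigma T'=\Phi(\Sigma)+Z$ and $\Pi_0(\Sigma)\le\frac{51}{52}Z$. Hence $52\Sigma$ satisfies Lemma \ref{lem:basic}(1) for $\Phi+\Pi_0$. This gives $J_{\mathcal D}\le52\cdot1.02<54$.

Suppose that one gain stabilizes all the enlarged models. Choose the model for which \eqref{low} applies to this gain, and let $L$ be its closed-loop map without $\Pi_0$. Let $\F X\F'$ and $c<\infty$ be the total moment and the cost with $\Pi_0$. Then
\[
X=L(X)+Z+\frac c{1.04}Z_0\ge L(X)+\Big(1+\frac c{1.04}\Big)Z_0 .
\]
Iterating three times and using \eqref{low} gives $c\ge1.08(1+c/1.04)>c$, a contradiction. Both arguments also apply when $p=1$.

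\textit{Part 3.} We reduce from unweighted MAX-CUT, which is NP-hard \cite{gjs}. Reductions from this problem are classical in robustness analysis \cite{poljak}.

Take a graph with $\nu$ vertices, $\kappa\ge1$ edges and maximum cut size $\kappa^*$. Orient its edges. Let $a_i\in\mathbb R^{\kappa+1}$ be the signed incidence vector of vertex $i$, with a zero appended, and let $b$ be the last unit vector. Put $a(\sigma)=\sum_i\sigma_ia_i$. For $\sigma\in\{\pm1\}^\nu$, the number $\|a(\sigma)\|^2$ is four times the size of the corresponding cut. By convexity,
\[
\max_{\sigma\in[-1,1]^\nu}\|a(\sigma)\|=2\sqrt{\kappa^*}.
\]

The state consists of $x^1,x^2$, pairs $(\phi_i,\psi_i)$ for $i\le\nu$, a vector $\zeta\in\mathbb R^{\kappa+1}$, and a scalar $y$. Each $(\phi_i,\psi_i)$ is a pair group, with $\alpha,\beta$ its unit vectors. The coordinate $y$ is an output group, and all other coordinates are quiet singletons. Let $\mathcal A$ consist of the coordinates of $\tilde\zeta$. Take $m=1$ and $\Pi_0=0$. The only nonzero drift is
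\[
\tilde\zeta^+=\sum_i(a_i\tilde\phi_i+b\tilde\psi_i),
\]
and the stage cost is the variance of $y$. With $c=1+3(2\kappa+\nu)$, let $Z$ be the identity except for the fluctuation blocks
\[
\begin{bmatrix}2&1\\1&2\end{bmatrix}\ \text{on }(x^1,x^2),\qquad cI-3\sum_i(a_ia_i'+bb')>0\ \text{on }\zeta .
\]

By \eqref{pair}, the total fluctuation moment of pair $i$ has diagonal entries $3$ and off-diagonal entry $\sigma_i$. Different pairs are uncorrelated. For every control, the total moment on $\mathcal A$ is therefore
\[
\Sigma_{\mathcal A}=cI+a(\sigma)b'+b\,a(\sigma)' .
\]
Since $a(\sigma)\perp b$, its largest eigenvalue is $c+\|a(\sigma)\|$.

Put $\omega=1+c+2\sqrt{\kappa^*}$. Choosing a maximizing $\sigma$, and $H=hh'$ with $h$ a leading unit eigenvector, gives $J_{\mathcal D}\ge\omega$.

For the upper bound, apply $u=0$. The diagonal entries of the total moment other than $\Sigma_{yy}$ add up to $\tau=n+4+6\nu+c(\kappa+1)$. Applying \eqref{out} to partial sums gives $\Sigma_{yy}\le\omega+(\tau+\Sigma_{yy})/\mu$ for every consistent model. So the zero gain stabilizes all of them, and
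\[
\omega\le J_{\mathcal D}\le J_{\mathcal P}\le\omega+\frac{\omega+\tau}{\mu-1}.
\]
Take $\mu=1+4\kappa(1+c+2\kappa+\tau)$, which makes the last fraction at most $1/(4\kappa)$. All data have polynomial size.

Distinct values of $\kappa^*$ give values of $\omega$ at least $1/\kappa$ apart. Since $n\ge\kappa$, an estimate of either $J_{\mathcal P}$ or $J_{\mathcal D}$ within $1/(4n)$ lies in $[\omega-1/(4\kappa),\,\omega+1/(2\kappa)]$. It therefore determines $\kappa^*$. \hfill$\square$

\section*{Appendix G}
\textit{Proof of Theorem \ref{th:alg}.}
(1) A new batch does not change $\G_0$ on the old range of $S$. Giving that batch the coefficient zero thus preserves every feasible point. The remaining claims follow from Proposition \ref{prop:safe} and $\ip PZ\le V_{\mathcal P}$.

(2) Summing \eqref{mom} gives $T\Sigma^\circ T'=\Phi_{\theta^\circ}(\Sigma^\circ)+Z$. The bound $\Sigma^\circ\le S[b]$ places the range of $\Sigma^\circ$ in that of $S$. The bound $\Sigma^\circ\ge S[a]$ and \eqref{cons} then give
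\[
T\Sigma^\circ T'\ge\Phi_0(\Sigma^\circ)+E[a]+Z\ge\Phi_0(\Sigma^\circ)+E[b]+(1-\delta)Z .
\]
Hence $\Sigma=\Sigma^\circ/(1-\delta)$ and $t_g=b/(1-\delta)$ are feasible.

(3) Apply part (2) to the optimal total moment, with $a=b$ and $\delta=0$. This gives a feasible point with objective $J^*(\theta^\circ)$. Therefore
\[
V_{\mathcal P}\le J^*(\theta^\circ)\le J_{\mathcal D}\le J_{\mathcal P}\le V_{\mathcal P}.
\]
By Proposition \ref{prop:safe}, each optimal point gives a stabilizing gain with cost at most $J^*(\theta^\circ)$. \hfill$\square$

\textit{Proof of Proposition \ref{prop:pert}.}
A feasible point of the new program has $t>0$ and $\Sigma\le tS^e\le tS$. Thus
\[
\G_0\Sigma\G_0'+tE_1\le\G^e\Sigma(\G^e)'+t(E^e+2\eta I),
\]
so it is feasible for \eqref{one}.

Conversely, let $(\Sigma,t)$ be feasible for \eqref{one}, and put $\hat t=t/(1-\eta)$. Then $\Sigma\le\hat tS^e$, $\hat t\le2t$ and $\hat t-t\le2t\eta$. Consequently,
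\begin{align*}
\G^e\Sigma(\G^e)'+\hat t(E^e+2\eta I)-\G_0\Sigma\G_0'-tE_1
&\le t\eta I+3\hat t\eta I+(\hat t-t)E_1\\
&\le t\eta(7+2\|E_1\|)I\le\delta Z .
\end{align*}
Hence $(\Sigma,\hat t)/(1-\delta)$ is feasible for the new program. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{yong} J. Yong, ``Linear-quadratic optimal control problems for mean-field stochastic differential equations,'' \emph{SIAM J. Control Optim.}, vol. 51, 2013.
\bibitem{elliott} R. Elliott, X. Li, and Y.-H. Ni, ``Discrete time mean-field stochastic linear-quadratic optimal control problems,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{ni} Y.-H. Ni, X. Li, and J.-F. Zhang, ``Indefinite mean-field stochastic linear-quadratic optimal control: From finite horizon to infinite horizon,'' \emph{IEEE Trans. Autom. Control}, vol. 61, 2016.
\bibitem{yao} D. D. Yao, S. Zhang, and X. Y. Zhou, ``Stochastic linear-quadratic control via semidefinite programming,'' \emph{SIAM J. Control Optim.}, vol. 40, 2001.
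\bibitem{gattami} A. Gattami, ``Multi-objective optimal control with arbitrary additive and multiplicative noise,'' arXiv:1402.3402, 2014.
\bibitem{lee} D. Lee and J. Hu, ``Primal-dual Q-learning framework for LQR design,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{jiang} X. Jiang, D. Wang, W. Zhang, D. W. C. Ho, and Y. Wu, ``Primal-dual policy learning for mean-field stochastic LQR problem,'' arXiv:2512.08205, 2025.
\bibitem{guosdp} J. Guo, X. Jiang, and W. Zhang, ``Model-free stochastic linear quadratic control for discrete-time systems with multiplicative and additive noises via semidefinite programming,'' arXiv:2512.20911, 2025.
\bibitem{cao} X. Cao, B.-C. Wang, and Y. Cao, ``Stabilizer design for policy iteration in stochastic linear quadratic control: A spectrum-assignment approach,'' arXiv:2608.05953, 2026.
\bibitem{guowang} L. Guo, B.-C. Wang, and G. Wang, ``Decentralized strategies for finite population LQG social control: A reinforcement learning approach,'' arXiv:2608.30244, 2026.
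\bibitem{xing} Y. Xing, B. Gravell, X. He, K. H. Johansson, and T. Summers, ``Identification of linear systems with multiplicative noise from multiple trajectory data,'' \emph{Automatica}, vol. 144, 2022.
\bibitem{waarde} H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Autom. Control}, vol. 65, 2020.
\bibitem{coppens1} P. Coppens, M. Schuurmans, and P. Patrinos, ``Data-driven distributionally robust LQR with multiplicative noise,'' arXiv:1912.09990, 2019.
\bibitem{coppens2} P. Coppens and P. Patrinos, ``Provably stable learning control of linear dynamics with multiplicative noise,'' arXiv:2207.06062, 2022.
\bibitem{hp} D. Hinrichsen and A. J. Pritchard, ``Stability radii of systems with stochastic uncertainty and their optimization by output feedback,'' \emph{SIAM J. Control Optim.}, vol. 34, 1996.
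\bibitem{taskesen} B. Ta\c{s}kesen, D. A. Iancu, \c{C}. Ko\c{c}yi\u{g}it, and D. Kuhn, ``Distributionally robust linear quadratic control,'' arXiv:2305.17037, 2023.
\bibitem{wkr} W. Wiesemann, D. Kuhn, and B. Rustem, ``Robust Markov decision processes,'' \emph{Math. Oper. Res.}, vol. 38, 2013.
\bibitem{goyal} V. Goyal and J. Grand-Cl\'ement, ``Robust Markov decision processes: Beyond rectangularity,'' \emph{Math. Oper. Res.}, vol. 48, 2023.
\bibitem{hsr} M. Horodecki, P. W. Shor, and M. B. Ruskai, ``Entanglement breaking channels,'' \emph{Rev. Math. Phys.}, vol. 15, 2003.
\bibitem{gjs} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol. 1, 1976.
\bibitem{poljak} S. Poljak and J. Rohn, ``Checking robust nonsingularity is NP-hard,'' \emph{Math. Control Signals Syst.}, vol. 6, 1993.
\end{thebibliography}
\end{document}
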